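\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\Pc}{\ensuremath{\mathsf{P}}}
\newcommand{\NC}{\ensuremath{\mathsf{NC}}}

\title{Louvain Clustering Is P-Complete on Unweighted Graphs\\ at Every Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Louvain method is a standard heuristic for community detection, and its parallel implementations generally give up on reproducing its output. Shi et al.\ justified this by proving that computing the output is \Pc-hard. Their proof uses resolution zero, a negative edge and exponentially small weights. It leaves open the case of unweighted graphs, and it does not cover modularity.

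We prove \Pc-completeness on simple unweighted graphs, at every fixed rational resolution, for tasks that ask for much less than the output of Louvain. For correlation clustering with $\lambda\in(0,1)$, it is \Pc-complete to find \emph{any} clustering that no single vertex move improves, or any clustering whose objective is as good as that of Louvain. For modularity with $\gamma>0$, it is \Pc-complete to find a clustering that agrees with some output of Louvain on a $1/2+\varepsilon$ fraction of the vertices, even on graphs of maximum degree five.
\end{abstract}

\section{Introduction}
Community detection on large graphs is mostly done by local search. The Louvain method \cite{BGLL} moves one vertex at a time to its best cluster, contracts the clusters when no move helps, and repeats. It applies to modularity and to correlation clustering, both of which are instances of the \textsc{LambdaCC} objective of Veldt \textit{et al.} \cite{VGW}. Each move can depend on the moves before it, which raises the question of whether the result can be computed with polynomial work and polylogarithmic depth, that is, in \NC.

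Shi, Dhulipala, Eisenstat, \L\k{a}cki and Mirrokni \cite{Shi} showed that it cannot, unless $\Pc=\NC$. Their reduction from the monotone circuit-value problem works for every order of the moves. However, it sets the resolution to $\lambda=0$, which removes the term of the objective that penalizes large clusters. It separates true from false by a negative edge, and it directs the computation by weights that decay exponentially along the circuit. It therefore says nothing about unweighted inputs, or about modularity, where $\lambda$ is positive and is determined by the graph. We know of no later strengthening of their theorem.

In this paper, we remove these restrictions and also strengthen the conclusion. For correlation clustering, we show that on unweighted graphs and at every rational $\lambda\in(0,1)$, finding any local optimum is \Pc-complete. This includes classical correlation clustering on complete signed graphs, which is the case $\lambda=1/2$. The lower bound applies to every algorithm that guarantees local optimality, however it starts and whatever steps it takes. Examples are multi-level refinement run to convergence, and the Leiden algorithm iterated until it is stable \cite{TWE}. It is \Pc-complete even to match the objective value of Louvain.

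For modularity at the usual resolution, a local optimum is trivial to find, so hardness must come from the behavior of the method itself. We show that at every rational $\gamma>0$, Louvain can be forced to evaluate a circuit on an unweighted graph of maximum degree five, regardless of the order of moves and the resolution of ties. The value of the circuit can still be read from the output after almost half of the vertices have been reassigned.

\myparagraph{Further related work}
Sch\"affer and Yannakakis \cite{SY} proved \Pc-completeness for the unweighted versions of several local search problems, including max-cut. There the number of sides is fixed and non-adjacent vertices do not interact. In our setting the number of clusters is free, and every pair of vertices interacts with one of only two strengths. Local optima of correlation clustering are the Nash stable partitions of a symmetric additively separable hedonic game. With arbitrary signed weights, finding one is $\mathsf{PLS}$-complete \cite{GS}, even at bounded degree \cite{HKMO}. On unweighted graphs, polynomial convergence bounds appear in Cade \textit{et al.} \cite{CFNW} for modularity, and in Felipe \textit{et al.} \cite{FAM} for correlation clustering under its other name, the constant Potts model. Our results show that these polynomial-time problems are complete for \Pc. We credit individual proof techniques where they are used.

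\section{Preliminaries}
Let $G=(V,E,w)$ be an undirected graph with positive vertex weights $k_v$, and put $w_{uv}=0$ for non-edges. We write $d_v$ for the weighted degree of $v$, $w(v,C)=\sum_{u\in C\setminus\{v\}}w_{uv}$, and $K(C)=\sum_{u\in C}k_u$. A \emph{clustering} $\mathcal C$ is a partition of $V$. At resolution $\lambda$, its objective is
\[
\mathrm{CC}(\mathcal C)=\sum_{C\in\mathcal C}\ \sum_{\{u,v\}\subseteq C,\ u\ne v}(w_{uv}-\lambda k_uk_v),
\]
which is half of the objective in \cite{Shi}. Our inputs are always simple unweighted graphs, with $m=|E|$. \emph{Correlation clustering} is the case $k_v=1$ and $\lambda\in(0,1)$. \emph{Modularity} with resolution $\gamma>0$ is the case $k_v=d_v$ and $\lambda=\gamma/(2m)$.

The \emph{affinity} of a vertex $v$ to a cluster $C$ is
\[
\aff(v,C)=w(v,C)-\lambda k_vK(C\setminus\{v\}).
\]
Moving $v$ from $C$ to $C'$ changes the objective by $\aff(v,C')-\aff(v,C)$. The target $C'$ may be empty, in which case its affinity is $0$. A clustering is \emph{stable} if no move increases the objective. The \emph{distance} between two clusterings is the least number of vertex moves, improving or not, that turns one into the other.

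A search problem is \emph{\Pc-complete} if it is solvable in polynomial time, and the monotone circuit-value problem reduces to it in the following sense. One \NC{} algorithm maps a circuit to an instance, and another recovers the value of the circuit from any valid solution. Here a circuit consists of constant inputs and $\wedge$ and $\vee$ gates of fan-in two. Evaluating such circuits is \Pc-complete \cite{Gold}, and this is the only hardness result that we use.

\section{Algorithm and Main Results}
\subsection{Sequential Louvain Method}\label{sec:louvain}
The method runs in \emph{phases}. A phase starts from singleton clusters. As long as some vertex has an improving move, one such vertex is moved to a cluster of largest affinity. If a phase makes no move, the method stops and returns the clustering induced on the input graph. Otherwise each cluster $C$ is contracted to a vertex of weight $K(C)$, parallel edges are merged by adding their weights, and the next phase runs on the compressed graph with the same $\lambda$.

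A \emph{Louvain clustering} is the output of some execution. Thus an algorithm that is asked for a Louvain clustering may choose the order of moves and break ties as it likes. In the \emph{neighbor-only} variant, a vertex may move only to a cluster that contains one of its neighbors.

Let $q$ be the denominator of $\lambda$ for correlation clustering, or of $\gamma$ for modularity. The objective starts at $0$ and never exceeds $m$. Each move, in any phase, raises it by at least $1/q$ or $1/(2qm)$, respectively. Hence there are at most $qm$ or $2qm^2$ moves. Since the first phase ends in a stable clustering, all of the problems below are solvable in polynomial time.

\subsection{Limits of Parallelization}
\begin{theorem}\label{thm:cc}
Fix a rational $\lambda\in(0,1)$. For correlation clustering on simple unweighted graphs, each of the following problems is \Pc-complete:
\begin{enumerate}
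\item[(a)] finding a Louvain clustering;
\item[(b)] finding any stable clustering;
\item[(c)] finding any clustering whose objective is at least that of some Louvain clustering.
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:cc}. Without decaying weights, a wrong gate can be held in place by the gates that it feeds. We avoid this with a chain of vertex sets whose sizes decrease only linearly, and which switches off all constraints beyond the first gate that has not been verified. Three large cliques then fix the number of clusters, and a supply of freely moving vertices cancels the penalty term exactly.

For modularity with $\gamma\le1$, the analogue of (b) is trivial. The single cluster $V$ is stable, as $\aff(v,V)\ge(1-\gamma)d_v\ge0$. Nevertheless, the output of Louvain is hard even to approximate.

\begin{theorem}\label{thm:mod}
Fix rationals $\gamma>0$ and $0<\varepsilon\le1/2$. For modularity on simple unweighted graphs of maximum degree five, it is \Pc-complete to find a clustering within distance $(1/2-\varepsilon)|V|$ of some Louvain clustering. In particular, finding a Louvain clustering is \Pc-complete. The same holds for the neighbor-only variant.
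\end{theorem}

We prove this in Appendix~\ref{app:mod}. The main tool is a way of replacing every vertex by a triangle that halves the edge weights, and that one phase of Louvain is forced to undo. After logarithmically many replacements the graph is unweighted and has degree at most five. Run on this graph, Louvain rebuilds a weighted graph of our choice, and then evaluates the circuit on it.

\section{Conclusion}
We have shown that the Louvain method is inherently sequential on unweighted graphs, for both standard objectives and at every fixed rational resolution, unless $\Pc=\NC$. For correlation clustering, the same is true of every method that guarantees a local optimum. These are worst-case results about convergence, and they do not apply to implementations that stop after a bounded number of sweeps. It remains open whether Theorem~\ref{thm:cc} holds at bounded degree, whether its part (a) holds for the neighbor-only variant, and whether Theorem~\ref{thm:mod} holds at degree three or four.

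\appendix
\section{P-Completeness for Correlation Clustering}\label{app:cc}
We first encode a circuit as the only equilibrium of a network of two-state agents. We then turn the network into a graph whose stable clusterings are equilibria.

\subsection{From Circuits to Networks}
\myparagraph{Normal form}
We may assume that the circuit has gates $1,\dots,n$, each colored red or blue, with values $x_1,\dots,x_n$ defined as follows. Gates $1$ and $2$ are the constant false, one in each color. Every other gate $j$ computes
\[
x_j=\neg x_a\vee x_b,
\]
where $a,b<j$, gate $a$ has the color opposite to $j$, and gate $b$ has the same color as $j$. Indeed, taking $b$ to be a constant gives a negation that changes color, and in particular gives the constant true. For red $x$ and $y$, we then obtain red gates computing $x\vee y=\neg(\neg x)\vee y$ and $x\wedge y=\neg(\neg x\vee\neg y)$. These local replacements put any monotone circuit in normal form.

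\myparagraph{Networks}
A \emph{network} is a simple graph whose vertices, called \emph{agents}, each have an integer \emph{bias} and one of three \emph{types}:
\[
\text{red}=(1,3),\qquad\text{blue}=(3,2),\qquad\text{neutral}=(1,2).
\]
A configuration puts each agent $v$ of type $(i,i')$ either at place $i$, where it is \emph{on}, or at place $i'$, where it is \emph{off}. The \emph{field} of $v$ is
\[
\varphi(v)=\text{bias}(v)+\#\{\text{neighbors at place }i\}-\#\{\text{neighbors at place }i'\}.
\]
A configuration is an \emph{equilibrium} if all agents with positive field are on and all agents with negative field are off.

Switching a neighbor of $v$ from off to on changes $\varphi(v)$ by an amount $J$ that depends only on the two types:
\[
J=\begin{cases}2&\text{if the types are equal,}\\ 1&\text{if exactly one is neutral,}\\ -1&\text{if one is red and the other is blue.}\end{cases}
\]
So $\varphi(v)$ is the sum of $J$ over the neighbors that are on, plus a constant that we may set freely through the bias. With three places, attraction alone produces a negative interaction, as it does in three-terminal cut problems \cite{DJPSY}.

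\begin{lemma}\label{lem:network}
Given a circuit in normal form, one can construct in \NC{} a network with polynomially bounded biases, and nonempty sets of agents $X_1,\dots,X_n$, such that there is at most one equilibrium. In an equilibrium, all of $X_j$ is on if $x_j$ is true, and all of $X_j$ is off if $x_j$ is false.
\end{lemma}

The general idea of control variables that release the later gates while an earlier one is corrected goes back to Krentel \cite{Kre} and to Sch\"affer and Yannakakis \cite{SY}.

\begin{proof}
Let $r=22n$, $M=20nr$, and $c_p=(4n-p)r$ for $0\le p\le2n$. The set $X_j$ consists of $M$ agents whose type is the color of gate $j$. For these agents we identify on with true.

\myparagraph{The chain}
The remaining agents form \emph{links} $1,\dots,2n-1$, each consisting of one or three \emph{classes}. An even link is a single neutral class. The classes of link $2j-1$ are the \emph{witnesses} of gate $j$, and each of them \emph{requires} values of certain gates. A gate $x_j=\neg x_a\vee x_b$ has three witnesses:
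\begin{center}
\begin{tabular}{lccc}
\toprule
Type of the witness & gate $a$ & gate $b$ & gate $j$\\
\midrule
color of $j$ & false & --- & true\\
color opposite to $j$ & true & false & false\\
neutral & true & true & true\\
\bottomrule
\end{tabular}
\end{center}
We call the second one the \emph{negative witness}. A constant gate $j$ has only a negative witness, whose type is the color opposite to $j$ and which requires only that $j$ be false. Every gate has exactly one witness whose requirements agree with $x_1,\dots,x_n$, which we call \emph{correct}. The types are chosen so that whenever a witness $S$ requires a value of gate $i$, the coefficient $J(S,X_i)$ is positive if that value is true and negative if it is false.

Put $\rho_S=2$ if $S$ is a neutral witness, and $\rho_S=1$ for all other classes. A class $S$ in link $p$ has $c_p/\rho_S$ agents.

\myparagraph{Edges}
Consecutive links are completely joined. A witness is completely joined to $X_i$ for each gate $i$ of which it requires a value. Finally, for each gate $x_j=\neg x_a\vee x_b$, every agent of $X_j$ has \emph{hint edges} to two agents of the negative witness of $a$ and to two agents of the negative witness of $b$. We assign the hint edges entering a witness to its agents in cyclic order. A negative witness has at least $2nr$ agents and receives at most $2Mn$ hint edges, so each of its agents receives at most $M/r=20n$. Witnesses of gates before $j$ require nothing of $j$, so no edge is created twice.

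\myparagraph{Fields}
Let $\mathrm{on}(S)$ be the number of agents of $S$ that are on. Put $y_p=\sum_{S\text{ in link }p}\rho_S\,\mathrm{on}(S)$, with $y_0=c_0$ and $y_{2n}=0$. For a class $S$, let
\[
\delta(S)=\sum_i|J(S,X_i)|\cdot\#\{\text{agents of $X_i$ that contradict the requirement of $S$}\},
\]
where $i$ ranges over the gates of which $S$ requires a value. For an even link, $\delta(S)=0$. We choose the biases so that an agent $v$ of a class $S$ in link $p$ has
\begin{equation}\label{eq:chain}
\varphi(v)=1+\rho_S\,(y_{p-1}-c_{p-1}+y_{p+1})-\delta(S)+\eta(v).
\end{equation}
Here $\eta(v)$ is the contribution of the hint edges, shifted so that its least possible value is $0$. Thus $0\le\eta(v)\le40n$. For $u\in X_j$, we choose the bias so that
\begin{equation}\label{eq:gate}
\varphi(u)=h(u)+\sum_{S\text{ requires a value of }j}J(S,X_j)\,\mathrm{on}(S).
\end{equation}
Here $h(u)=-1$ if $j$ is a constant gate. Otherwise $h(u)=1+2\alpha_a-\alpha_b$, where $\alpha_a,\alpha_b\in\{0,1,2\}$ count the hint neighbors of $u$ that are on in the negative witnesses of $a$ and $b$. The coefficients $2$ and $-1$ are the values of $J$, because the first of these witnesses has the color of $j$ and the second has the opposite color. The network has $O(n^3)$ agents and polynomially bounded biases, and it is computable in \NC.

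\myparagraph{Equilibria}
Fix an equilibrium. We draw three consequences from \eqref{eq:chain}.

(F1) \emph{A witness $S$ with $\delta(S)\ge M/2$ is entirely off.} Even links are single classes, so $y_{p-1}\le c_{p-1}$ and $y_{p+1}\le4nr$. The field is therefore at most $1+8nr-10nr+40n<0$.

Any two witnesses $S,S'$ of the same gate require opposite values of some gate, so $\delta(S)+\delta(S')\ge M$. By (F1), at most one class in each link has an agent that is on. Hence $y_p\le c_p$ for all $p$.

(F2) \emph{If $y_{p-1}=0$, then $y_p=0$.} Since $y_{p+1}-c_{p-1}\le-2r$, every field in link $p$ is at most $1-2r+40n<0$.

(F3) \emph{If $y_{p-1}=c_{p-1}$ and a class $S$ of link $p$ has $\delta(S)=0$, then $S$ is entirely on and $y_p=c_p$.} Indeed, its fields are at least $1$.

We now show by induction on $j$ that all of $X_j$ has the value $x_j$, that the correct witness of $j$ is entirely on, and that the other witnesses of $j$ are entirely off. Assume this for all earlier gates. Then $y_{2j-2}=c_{2j-2}$, by (F3) if $j>1$ and by definition if $j=1$. An incorrect witness of $j$ requires a wrong value of an input of $j$, so it has $\delta\ge M$ and is off by (F1). Let $S^*$ be the correct witness of $j$.

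We claim that every witness, of any gate, that requires the wrong value of $j$ is entirely off. If some agent of $S^*$ is on, then by (F1) more than $M/2$ agents of $X_j$ have the right value. Each witness in question then has $\delta>M/2$, and (F1) applies. If no agent of $S^*$ is on, then $y_{2j-1}=0$, and (F2) shows that all later links are off. Earlier links require nothing of $j$, so the claim holds in both cases.

By the claim, the sum in \eqref{eq:gate} is nonnegative if $x_j$ is true and nonpositive if $x_j$ is false. For a non-constant gate, the inductive hypothesis gives $\alpha_a=2$ if $x_a$ is false and $\alpha_a=0$ otherwise, and likewise for $b$. So $h(u)\ge3$ if $x_a$ is false, $h(u)=1$ if both inputs are true, and $h(u)=-1$ in the remaining case. Thus for every gate, $\varphi(u)>0$ if $x_j$ is true and $\varphi(u)<0$ if $x_j$ is false. All of $X_j$ therefore has the value $x_j$. Now $\delta(S^*)=0$, and (F3) shows that $S^*$ is entirely on.

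This completes the induction. The even links are on by (F3), so the state of every agent is determined.
\end{proof}

\subsection{From Networks to Graphs}
\begin{proof}[Proof of Theorem~\ref{thm:cc}]
Let $q$ be the denominator of $\lambda$, so that $\lambda\ge1/q$ and $1-\lambda\ge1/q$. We extend the network of Lemma~\ref{lem:network} to a graph $G$.

\myparagraph{Small vertices}
An agent of type $(i,i')$ has the \emph{list} $\{i,i'\}$. For each place $i$, add as many \emph{pins} with list $\{i\}$ as the largest absolute bias. An agent of type $(i,i')$ and bias $b$ is joined to $b$ pins of place $i$ if $b>0$, and to $-b$ pins of place $i'$ if $b<0$. Let $N_0$ be the number of agents and pins. Add $2N_0+3$ \emph{ballast} vertices with list $\{1,2,3\}$, so far without edges. We call all of these $N=3(N_0+1)$ vertices \emph{small}.

\myparagraph{Hubs}
For $i=1,2,3$, add a clique on $s_i=(10q^2)^iN$ vertices, called \emph{hub} $i$. Divide it into two \emph{parts}, a front $F_i$ and a back $B_i$, with
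\[
|F_i|=\lambda s_i+3N,\qquad|B_i|=(1-\lambda)s_i-3N.
\]
Both sizes are integers and are at least $s_i/(2q)$. Join all of $F_i$ to every small vertex whose list contains $i$. This completes $G$, which is simple and unweighted and is computable in \NC. The hubs play the role that heavily weighted anchor vertices play in reductions for hedonic games \cite{GS,HKMO}.

We now fix a stable clustering of $G$ and determine it in five steps.

\myparagraph{Step 1: Each part lies within one cluster}
This is a local form of the critical clique argument from cluster editing \cite{Guo}. Two vertices $u,v$ of a part are adjacent and otherwise have the same neighbors. If $u\in C$ and $v\in C'\ne C$, then
\[
\aff(u,C')=\aff(v,C')+1-\lambda,\qquad\aff(v,C)=\aff(u,C)+1-\lambda.
\]
The gain of moving $u$ to $C'$ and the gain of moving $v$ to $C$ add up to $2(1-\lambda)>0$, which contradicts stability.

\myparagraph{Step 2: No cluster meets two hubs}
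Suppose that $C$ contains a vertex $v$ of hub $i$ and meets hub $j>i$. By Step~1, it contains a whole part of hub $j$. As $d_v\le s_i+N\le2s_i$,
\[
\aff(v,C)\le2s_i-\frac{s_j}{2q^2}\le-3s_i.
\]
So $v$ gains by moving to an empty cluster, a contradiction.

\myparagraph{Step 3: Each hub lies within one cluster}
The sizes of $F_i$ and $B_i$ differ by $\Delta=|(2\lambda-1)s_i+6N|$. If $\lambda=1/2$, then $(1-\lambda)\Delta=3N$. Otherwise $|2\lambda-1|\ge1/q$, so $\Delta\ge10qN-6N\ge4qN$ and $(1-\lambda)\Delta\ge4N$. Suppose that the two parts lie in different clusters. By Step~2, all other members of these clusters are small, and each affects an affinity by at most $1$. A vertex of the smaller part then gains at least $(1-\lambda)\Delta-N>0$ by joining the larger part, a contradiction.

Let $C_i$ be the cluster of hub $i$, and let $n_i$ be the number of small vertices in it.

\myparagraph{Step 4: Small vertices follow their lists, and $n_1=n_2=n_3$}
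Let $v$ be small, and let $e_i(v)$ be the number of its small neighbors in $C_i$. If $i$ is in the list of $v$, then
\begin{equation}\label{eq:small}
\aff(v,C_i)=3N+e_i(v)-\lambda\bigl(n_i-\mathbf 1[v\in C_i]\bigr)>2N.
\end{equation}
In any other cluster, $v$ has only small neighbors, so its affinity is less than $N$. Hence $v\in C_i$ for some $i$ in its list, and $C_1,C_2,C_3$ are the only clusters.

The average of the $n_i$ is the integer $N_0+1$. If they are not all equal, then the largest, $n_j$, exceeds the smallest, $n_i$, by at least $2$. Since $n_j>N_0$, the cluster $C_j$ contains a ballast vertex. By \eqref{eq:small}, this vertex gains $\lambda(n_j-1-n_i)>0$ by moving to $C_i$, a contradiction.

\myparagraph{Step 5: The agents are in equilibrium}
Regard the agents in $C_i$ as being at place $i$. The pins of place $i$ lie in $C_i$, so an agent $v$ of type $(i,i')$ has $e_i(v)-e_{i'}(v)=\varphi(v)$. By \eqref{eq:small} and Step~4, switching $v$ gains $\varphi(v)-\lambda$ if it is off, and $-\varphi(v)-\lambda$ if it is on. Fields are integers and $\lambda<1$, so the configuration is an equilibrium.

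\myparagraph{Consequences}
By Lemma~\ref{lem:network}, the circuit is true exactly when an agent of its output gate shares a cluster with the hub of the place where that agent is on. This proves (b).

The first phase of Louvain ends in a stable clustering $\{C_1,C_2,C_3\}$. For $i<j$, every edge between $C_i$ and $C_j$ has a small endpoint, so the number of these edges is at most
\[
N(s_i+s_j+N)\le3Ns_j<\lambda s_is_j\le\lambda|C_i||C_j|.
\]
The second phase therefore makes no move. Every Louvain clustering of $G$ is thus stable, which proves (a).

Finally, the five steps and Lemma~\ref{lem:network} determine the cluster of every vertex other than ballast, and the number of ballast vertices in each cluster. All ballast vertices have the same neighbors, so all stable clusterings have the same objective. This value is the maximum, because a maximizer is stable. A clustering that is at least as good as a Louvain clustering is therefore a maximizer, and hence stable. This proves (c). Membership in polynomial time was shown in Section~\ref{sec:louvain}.
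\end{proof}

\myparagraph{Remark}
Part (a) also holds if a vertex may move to any nonempty cluster but not to an empty one. Add $2qm+1$ isolated vertices to $G$. There are at most $qm$ moves and each changes two clusters, so some isolated vertex is still alone when the first phase ends. Every vertex then has affinity at least $-\lambda$ to its own cluster. This suffices for Step~2, and it keeps isolated vertices out of clusters of size three or more. Steps~1--5 therefore go through, and the second phase again makes no move.

\section{P-Completeness for Modularity}\label{app:mod}
We build a weighted graph $H$ on which one phase evaluates the circuit. We then expand it into an unweighted graph $G$, and follow an arbitrary execution on $G$ phase by phase. Everything in this section applies to both variants of the method.

\subsection{The Weighted Graph}
We start from a monotone circuit and define an unweighted graph $\Gamma$, using a standard simulation of circuits by bootstrap percolation (see, e.g., \cite{GMT}). Fix an integer $R$ with $R+1>2/\varepsilon$. The integer $L$ is chosen below.

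The graph $\Gamma$ has two \emph{seeds} $s,s'$ and a vertex for each gate, where inputs count as gates. True inputs are joined to both seeds, and $\vee$ gates are joined to $s$. For each wire from a gate $g$ to a gate $g^+$, add three vertices $b_1,b_2,c$. Join each of $b_1,b_2$ to $s$, $g$ and $c$, and join $c$ to $g^+$. Finally, add $R$ groups, each with two \emph{centers} and $L$ \emph{leaves}. Each center is joined to $s$, to the output gate $o$, and to the leaves of its group.

Let $A$ be the set obtained from $\{s,s'\}$ by repeatedly adding a vertex that has at least two $\Gamma$-neighbors in the current set.

\begin{lemma}\label{lem:boot}
If the circuit is true, then $A$ contains all centers and leaves. Otherwise it contains none of them.
\end{lemma}
\begin{proof}
If a gate is in $A$, then so are the three vertices of each wire leaving it. By induction, all true gates are in $A$. If $o$ is true, the centers and then the leaves are added.

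Suppose that $o$ is false. Let $A^*$ consist of the seeds, the true gates, and the vertices of the wires leaving true gates. A false gate has at most one neighbor in $A^*$. On a wire leaving a false gate, the only neighbor of $b_1$ or $b_2$ in $A^*$ is $s$, and the only possible one of $c$ is $g^+$. A center has only $s$, and a leaf has none. So $A\subseteq A^*$.
\end{proof}

To obtain $H$, give every edge of $\Gamma$ weight $3$. For each non-seed vertex $x$, add a \emph{partner} $x'$ and an edge $xx'$ of weight $5$. As in the reduction of Shi \textit{et al.} \cite{Shi}, the partner holds $x$ until its inputs are ready. For the two centers $z_1,z_2$ of each group, add edges $z_1z_2$ and $z_1'z_2'$ of weight $4$. Finally, add an edge $ss'$ whose weight is one more than the total weight of all other edges at the seeds.

We call the sets $\{x,x'\}$, including $\{s,s'\}$, \emph{pairs}. A \emph{block} is a group together with its partners, and has $\beta=2L+4$ vertices. Let $n_0$ be the number of vertices outside the blocks, and let $W_0$ be the total weight of the edges that do not lie inside a block. Neither depends on $L$, so we can choose $L$ polynomially bounded with
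\begin{equation}\label{eq:beta}
\beta>\max\{n_0,\ 12(R+1)W_0\}.
\end{equation}

\subsection{Triangle Expansion}
Let $\ell\ge1$ be the least integer such that $2^\ell$ is at least $1/\gamma$ and at least the largest weighted degree of $H$. Put $\omega_j=\max\{1,2^{\ell-j}\}$. We define graphs $H=H_0,H_1,\dots,H_{2\ell}$, where the edge weights of $H_j$ are integers of size at most $\omega_j$.

To form $H_{j+1}$, replace each vertex $v$ of $H_j$ by a triangle with edges of weight $\omega_{j+1}$. The triangle has an \emph{apex} $v_0$ and two \emph{ports} $v_1,v_2$. View an edge of weight $w$ in $H_j$ as $w$ parallel unit edges. List the unit edges at $v$, grouped by their other endpoint, and attach them alternately to $v_1$ and $v_2$. Once this is done at all vertices, merge parallel edges. Then
\begin{equation}\label{eq:port}
\text{the total weight from a port to any one other triangle is at most }\lceil\omega_j/2\rceil=\omega_{j+1},
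\end{equation}
and contracting the triangles gives back $H_j$.

The largest weighted degree $D_j$ of $H_j$ satisfies $D_0\le2^\ell$ and $D_{j+1}\le\lceil D_j/2\rceil+2\omega_{j+1}$. By induction, $D_j\le(2j+1)2^{\ell-j}$ for $j\le\ell$. In particular $D_\ell\le2\ell+1\le4+2^\ell$, and a second induction gives $D_{\ell+i}\le4+2^{\ell-i}$ for $i\le\ell$. So $H_{2\ell}$ is a simple unweighted graph of maximum degree at most five.

For a vertex $v$ of $H_j$, let $k_v$ be the total degree of its descendants in $H_{2\ell}$. Writing $d_v$ for its weighted degree in $H_j$, we have
\begin{equation}\label{eq:volume}
k_v=d_v+I_j,\qquad\text{where } I_{2\ell}=0\text{ and }I_j=3I_{j+1}+6\omega_{j+1}.
\end{equation}
Put $I=I_0$. Then $I\ge6\cdot3^{2\ell-1}\ge2^\ell$. Hence $\gamma I\ge1$, and $I\le k_v\le2I$ for every vertex $v$ of $H$.

The graph $G$ consists of $Z=\lceil5\gamma I\rceil\le6\gamma I$ disjoint copies of $H_{2\ell}$. As $\ell$ is logarithmic, $G$ has polynomial size. Each expansion needs only sorting and prefix sums, so $G$ is computable in \NC.

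The number of copies sets the scale of the penalty term, through the effect behind the resolution limit of modularity \cite{FB}. Let $U\le2I(R+1)\beta$ be the total degree of one copy, so that $\lambda=\gamma/(ZU)$. A vertex never moves to a nonempty cluster containing none of its neighbors, because such a move is either forbidden or worse than being alone. So clusters stay within copies, and we may analyze one copy at a time.

If $k_v\le4I$ and $C$ lies in the copy of $v$, then
\[
0\le\lambda k_vK(C\setminus\{v\})\le4\gamma I/Z<1.
\]
Edge weights are integers, so we obtain the following.

\myparagraph{Preference rule}
\emph{Of two clusters in its copy, a vertex $v$ with $k_v\le4I$ has strictly larger affinity to the one with larger $w(v,C)$. If these weights are equal, it has strictly larger affinity to the one with smaller $K(C\setminus\{v\})$.}

\smallskip
The rule applies to all vertices of all the graphs $H_j$. In contrast, by \eqref{eq:beta}, the penalty between two blocks $B,B'$ is
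\begin{equation}\label{eq:penalty}
\lambda K(B)K(B')\ge\frac{\gamma(\beta I)^2}{6\gamma I\cdot2I(R+1)\beta}=\frac{\beta}{12(R+1)}>W_0.
\end{equation}

\subsection{Executions of Louvain}
\begin{lemma}\label{lem:triangle}
Every phase on $H_{j+1}$, with the vertex weights \eqref{eq:volume}, ends with the triangles as its clusters.
\end{lemma}
\begin{proof}
We show by induction on the moves that every cluster lies within a triangle. An apex has no neighbor outside its triangle, so its moves preserve this property. Consider a port $v_1$, and a cluster $C$ in another triangle that contains a neighbor $u$ of $v_1$. By \eqref{eq:port}, $w(v_1,C)\le\omega_{j+1}$. Since $u$ has an edge leaving its triangle,
\[
K(C)\ge k_u>2\omega_{j+1}+I_{j+1}=k_{v_0}.
\]
Disregarding $v_1$ itself, the cluster of $v_0$ is either $\{v_0\}$ or $\{v_0,v_2\}$. In the first case it offers $v_1$ edge weight $\omega_{j+1}$ and has smaller vertex weight than $C$. In the second case it offers edge weight $2\omega_{j+1}$. By the preference rule, it is strictly better than $C$ in both cases, so $v_1$ does not move to $C$.

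If a triangle is split among several clusters, then one of its vertices is alone and gains by joining another. So no triangle is split when the phase ends.
\end{proof}

After $2\ell$ phases, every execution has therefore compressed each copy to $H$. Let $\widehat A$ be the union of the pairs that meet $A$.

\begin{lemma}\label{lem:eval}
Every phase on $H$ ends with the cluster $\widehat A$, and with each remaining pair as a cluster of its own.
\end{lemma}
\begin{proof}
A seed strictly prefers the cluster of the other seed to all others. So it moves only to join the other seed, and once they are together neither moves again. From that time on, let $T$ denote their cluster.

We claim that at all times every cluster other than $T$ lies within a pair, and $T\subseteq\widehat A$. Moves of seeds preserve this. Let $x$ be a non-seed vertex of $\Gamma$. Its partner $x'$ has weight $5$ to $x$ and at most $4$ to all other vertices together. So $x'$ moves only to the cluster of $x$, which preserves the claim. For $x$ itself, the cluster of $x'$ offers weight at least $5$, while a cluster other than $T$ inside another pair offers at most $4$. So $x$ moves only to the cluster of $x'$ or to $T$.

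It remains to see that $x\notin A$ does not join $T$. Such an $x$ has at most one $\Gamma$-neighbor in $T$, and $x'\notin T$. If $x$ is a center, then the other center of its group is also outside $A$, by Lemma~\ref{lem:boot}. Hence $T$ offers at most $3$, and the claim follows.

When the phase ends, the seeds are together and every $x'$ is with $x$. Suppose that $A\not\subseteq T$, and let $x$ be the first vertex added to $A$ that is not in $T$. Its cluster is $\{x,x'\}$, which offers weight $5$, whereas $T$ offers at least $6$. So $x$ has an improving move, a contradiction.
\end{proof}

\begin{lemma}\label{lem:final}
Consider any Louvain clustering of $G$ and any copy. If the circuit is true, then all $R$ blocks of the copy lie in one cluster. If it is false, then no cluster meets two blocks.
\end{lemma}
\begin{proof}
If the circuit is true, then $\widehat A$ contains all blocks, and later phases never split a contracted cluster.

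Suppose that it is false, and consider the phase after that of Lemma~\ref{lem:eval}. Each block has been compressed to two centers and $L$ leaves. These are contracted pairs, of vertex weight at most $4I$, so the preference rule applies to them. The two centers are joined by an edge of weight $8$. Each center also has edges of weight $3$ to each leaf of the block, to $\widehat A$, and to $\{o,o'\}$. There are no other edges at the block.

We show that during this phase no cluster meets two blocks. A move by a vertex outside the blocks cannot violate this. Neither can a move by a leaf, all of whose neighbors are in its own block. A cluster that meets another block contains, by induction, no vertex of the block of a given center. It therefore offers that center at most $6$, while the cluster of the other center offers at least $8$.

When the phase ends, each block lies within one cluster. Indeed, suppose that its centers are in different clusters $C$ and $C'$. Apart from the edge between them, both centers have the same weight $\alpha$ to $C$ and the same weight $\alpha'$ to $C'$. As neither can improve, $\alpha\ge\alpha'+8$ and $\alpha'\ge\alpha+8$, which is impossible. So the centers are together, and then every leaf is with them.

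Let $\mathcal P$ be the clustering of the copy at this point. The final clustering of the copy is a coarsening of $\mathcal P$, and its objective is at least that of $\mathcal P$. All edges inside blocks are already inside clusters of $\mathcal P$, so a coarsening gains edge weight at most $W_0$. If it unites two blocks, then by \eqref{eq:penalty} it pays an additional penalty of more than $W_0$. Hence no two blocks are ever united.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mod}]
Let $V_1,\dots,V_Z$ be the vertex sets of the copies in $G$. For a clustering $\mathcal C$ of $G$, define
\[
\Phi(\mathcal C)=\frac1{|V|}\sum_{i=1}^Z\max_{C\in\mathcal C}|C\cap V_i|.
\]
This quantity is computable in \NC, and moving one vertex changes it by at most $1/|V|$.

Every vertex of $H$ has the same number $9^\ell$ of descendants, and $n_0<\beta$. By Lemma~\ref{lem:final}, every Louvain clustering has
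\[
\Phi\ge\frac{R\beta}{n_0+R\beta}\ge\frac R{R+1}>1-\varepsilon
\]
if the circuit is true, and
\[
\Phi\le\frac{n_0+\beta}{n_0+R\beta}\le\frac2{R+1}<\varepsilon
\]
if it is false. Hence a clustering within distance $(1/2-\varepsilon)|V|$ of a Louvain clustering has $\Phi>1/2$ exactly when the circuit is true. Together with the polynomial bound of Section~\ref{sec:louvain}, this proves the theorem.
\end{proof}

\end{document}
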